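# Interval Certification Costs Exponential Size or a Square Root of the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interval bound propagation and layerwise Lipschitz constraints are among the most scalable ways of proving a neural network robust. Both can certify any well-separated classification task, but the known constructions are exponentially large. We ask whether this blow-up can be avoided when a small robust network already exists and one accepts a smaller certified radius $r$. We build tasks in dimension $d$ that a ReLU network of size $O(d^2)$ classifies robustly at radius $1/10$, while every interval-certified network has size at least $\exp(c\,dr^2/\ln^4(1/r))$. The bound is unconditional and allows any depth, weights and activations. For each small constant radius it determines the worst-case size, which is $2^{\Theta(d)}$. It also shows that certified networks of polynomial size can be forced to lose a factor $\sqrt d$ in radius, up to logarithms.

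## 1 Introduction

We consider binary classification under $\ell_\infty$ perturbations. A network is robust at an example if it predicts the right label on a whole box around it. Since this is hard to check exactly, practical methods compute an enclosing interval for every neuron, working from the inputs to the output. Interval bound propagation (IBP) does so explicitly [9, 16]. Networks made of 1-Lipschitz layers [1, 23, 24] do so implicitly, with the same width for all intervals.

In principle, intervals suffice. Baader, Mirman and Vechev [2] proved that every continuous function is approximated by a network on which IBP is almost exact. Their network is exponential in the dimension, and they left open how large it needs to be. For arbitrary functions, exponential size is needed even without certification. We therefore focus on the *cost of certification itself*: if a small robust network exists, is there a small certifiable one, perhaps for a smaller radius?

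### 1.1 A simple model for interval certificates

A *network* on $\mathbb R^d$ is a sequence of nodes. The first $d$ are the input coordinates. Every other node is a *gate* $u=\varphi(u',u'')$, where $u',u''$ are earlier nodes and $\varphi$ is an arbitrary real function. The last node is the output, and the *size* is the number of nodes. Weighted sums, activations, pooling and sorting fit this form with polynomial overhead.

An *interval certificate of radius $r$* assigns to each point $x$ and node $u$ a closed, possibly unbounded interval $I_u(x)=[L_u(x),U_u(x)]$ such that
$$
I_u(x)\supseteq[x_i-r,x_i+r]\ \text{ if $u$ is input $i$},\qquad I_u(x)\supseteq\varphi\big(I_{u'}(x)\times I_{u''}(x)\big)\ \text{ if $u$ is a gate}.
$$
An example $(x,y)$ with $y=\pm1$ is *certified* if $y\cdot I_{\rm out}(x)\subset(0,\infty)$. A *task* is a distribution of examples, and the *certified accuracy* is the probability that an example is certified. A network $f$ is *robust at radius $R$* if $yf(x')>0$ for every $(x,y)$ in the support and every $x'$ with $\|x'-x\|_\infty\le R$.

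IBP is the certificate that uses the smallest allowed intervals. The model also covers networks built from affine neurons with $\|w\|_1\le1$, 1-Lipschitz activations, minima and maxima, such as GroupSort networks [1], $\ell_\infty$-distance nets [23] and SortNet [24]. By induction, IBP keeps each such neuron within $r$ of its value. It therefore certifies every example whose margin exceeds $r$.

**Related work.** Wang et al. [21] extend the theorem of [2] to other activations, and show that *constructing* an interval approximator is computationally hard. This does not say whether a small certified classifier *exists*. Mirman et al. [15] prove limitations for exact interval analysis and for one hidden layer. Zhang et al. [24] show that norm-bounded networks with coordinatewise activations can lose a factor $d$ in radius, an obstruction that min and max gates remove. They also give depth lower bounds for MaxMin networks.

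Interval propagation is monotone under inclusion, which links it to monotone circuit complexity [10, 17, 18]. Similar links give lower bounds for hazard-free circuits [11] and for networks with positive weights [14]. We borrow two ideas from this literature. One is to hide a parity in local constraints on an expander [8, 20]. The other is to describe a real-valued gate by a "triangle" of input pairs, and to discard a few inputs at each gate [7, 10].

**Our contribution.** We prove a single trade-off between size and certified radius (Theorem 3). It shows that the exponential size of interval approximators is necessary, even for tasks solved by robust networks of quadratic size. It remains superpolynomial down to radius $d^{-1/2}\ln^3 d$. The main tool is an entropy inequality (Lemma 5): between two distributions that can be coupled within a box, there is a midpoint distribution that is almost unchanged by reflecting a typical coordinate.

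## 2 A hidden parity task

We first describe the hidden state of an example and its encoding, and then give a small robust classifier.

### 2.1 States and their encoding

There is a constant $h\in(0,1]$ with the following property [3]. For every even $n\ge10$, some simple 3-regular graph $(V,E)$ on $n$ vertices has at least $h|S|$ edges leaving each set $S$ with $|S|\le n/2$. Fix such a graph. Any distributions $(P_v)_{v\in V}$ on a finite set satisfy
$$
\frac1{n^2}\sum_{v,w\in V}\mathrm{TV}(P_v,P_w)\le\frac3h\cdot\frac1{|E|}\sum_{\{v,w\}\in E}\mathrm{TV}(P_v,P_w).\tag{1}
$$
Indeed, the corresponding inequality for $|\mathbf 1_S(v)-\mathbf 1_S(w)|$ is immediate from expansion. Integrating over level sets extends it to real functions, and summing over atoms gives (1).

Let $M$ be a positive integer, and let $1/\varepsilon$ be an even integer. Cut $[-1,1]$ into cells of width $\varepsilon$, and let $Z$ be the set of their centres. Let $\tilde\gamma$ be the probability measure on $[-1,1]$ with density proportional to $e^{-z^2}$. Let $\gamma$ give each centre the $\tilde\gamma$-mass of its cell.

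A *state* $\omega=(\theta,s)$ consists of a vector $\theta_e\in Z^M$ for each edge and a sign $s_v\in\{\pm1\}$ for each vertex. Thus $\theta$ has $N=3nM/2$ coordinates. We equip the set $\Omega$ of states with the measure $\pi=\gamma^{\otimes N}\otimes\text{uniform}$. The label of a state is $y(\omega)=\prod_v s_v$. We write $A$ and $B$ for the sets of states with label $+1$ and $-1$.

The encoding $x(\omega)$ has $N+nM^3$ coordinates:
$$
x_{e,j}=|\theta_{e,j}|,\qquad x_{v,J}=s_v\Big(\prod_{e\ni v}\operatorname{sign}\theta_{e,j_e}\Big)\min_{e\ni v}|\theta_{e,j_e}|\quad\text{for } J=(j_e)_{e\ni v}\in[M]^3 .
$$
A *switch* at an edge $e=\{v,w\}$ negates $\theta_e$, $s_v$ and $s_w$. A set or function is *invariant* if every switch preserves it. We write $\omega^v$ for $\omega$ with $s_v$ negated. This operation exchanges $A$ and $B$, preserves $\pi$, and commutes with switches.

**Proposition 1.** *The measure $\pi$, the encoding and the label are invariant. For fixed $s$, each coordinate of $x$ is 1-Lipschitz in $\theta$ for the sup norm, and it depends on at most one sign $s_v$. For any choice of one index $j_e$ per edge,*
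$$
y(\omega)=\prod_v\operatorname{sign}x_{v,(j_e)_{e\ni v}}.\tag{2}
$$

*Proof.* Invariance is read off the definitions. Extended to real $\theta$, each coordinate is continuous and piecewise of the form $\pm\theta_{e,j}$. In (2), each $\operatorname{sign}\theta_{e,j_e}$ occurs twice. ∎

Call a state *readable* if every edge has an index $j$ with $|\theta_{e,j}|>1/2$. The **hidden parity task** is the law of $(x(\omega),y(\omega))$ when $\omega\sim\pi$ is conditioned to be readable. Its two labels are equally likely.

### 2.2 A small robust network

**Proposition 2.** *Let $d\ge N+nM^3$, and pad the encoding with zeros. Some ReLU network of size $O(d^2)$, with a constant number of layers, is robust at radius $1/10$ on the hidden parity task.*

*Proof.* Let $x'$ be the perturbed input, and let $\operatorname{clip}$ denote truncation to $[0,1]$. Choose $2N+1$ disjoint intervals $[t,t']\subset(0.3,0.4)$ with $t<t'$. For each of them, compute
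$$
z_{e,j}=\operatorname{clip}\Big(\frac{x'_{e,j}-t}{t'-t}\Big),\qquad w_{e,j}=\Big(z_{e,j}-\sum_{i<j}z_{e,i}\Big)_+,
$$
$$
Q=\sum_{v,J}\Big(\operatorname{clip}\big(\tfrac12-5x'_{v,J}\big)+\sum_{e\ni v}w_{e,j_e}-3\Big)_+ .
$$
Apply to $Q$ a piecewise linear function with values in $[-1,1]$ that equals $(-1)^i$ at $i=0,\dots,n$. Each copy takes $O(d)$ gates. The output is the sum of the copies.

At least $N+1$ of the intervals contain none of the values $x'_{e,j}$. For such an interval, every $z_{e,j}$ is $0$ or $1$, and readability gives each edge at least one $1$. Hence $w_e$ selects exactly one index $j_e$, and this index has $|\theta_{e,j_e}|>0.2$. The selected coordinates $x'_{v,J}$ therefore have the correct sign and magnitude at least $0.1$. So $Q$ counts the negative ones, and the copy returns $y$ by (2). The remaining copies number at most $N$ and cannot outvote these. ∎

## 3 Analysis of interval certificates

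We now tune the task to the radius, state the lower bound, and prove it from two lemmas that are established in the appendices.

### 3.1 Choosing the parameters

Given $0<r\le1/10$, put $\rho=1/\lceil3/r\rceil$ and $c_0=(h/5184)^2$. Let $M$ be the least positive integer with $0.7^M\le c_0\rho^2/(60M)$, so that $M=\Theta(\ln(1/r))$. Set
$$
\varepsilon=\frac{\rho}{2\lceil30M^2/(c_0\rho)\rceil},\qquad K=\frac{c_0n\rho^2}{M},\qquad \Lambda=\lceil\log_2|\Omega|\rceil .
$$
Then $\rho$ is a multiple of $\varepsilon$, and
$$
r/4\le\rho\le r/3,\qquad 4N\varepsilon\le K/10,\qquad \Lambda=O(nM^2).\tag{3}
$$
Since $\tilde\gamma([-\frac12,\frac12])\le0.7$, the readable states of either label have mass
$$
q\ge\tfrac12(1-0.7^M)^{3n/2}\ge\tfrac12e^{-K/20}.\tag{4}
$$

### 3.2 Size guarantees

**Theorem 3.** *There is a constant $c>0$ such that, for all $d\ge2$ and $0<r\le1/10$, some task on $[-1,1]^d$ with equally likely labels has both of the following properties.*

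1. *A ReLU network of size $O(d^2)$, with a constant number of layers, is robust at radius $1/10$.*
2. *Every network with an interval certificate of radius $r$ and certified accuracy at least $3/5$ has size*
$$
S\ \ge\ \exp\left(\frac{c\,d\,r^2}{\ln^4(1/r)}\right).
$$

Three regimes are worth recording.

| Certified radius | Required size |
|---|---|
| any constant | $2^{\Omega(d)}$ |
| $d^{-1/2+\eta}$, for fixed $0<\eta<1/2$ | $\exp(\Omega(d^{2\eta}/\ln^4 d))$ |
| $d^{-1/2}\ln^3d$ | $d^{\Omega(\ln d)}$ |

### 3.3 Comparison with previous work

Unlike the hardness result of [21], Theorem 3 concerns existence and needs no complexity assumption. Unlike the radius bound of [24], it permits min, max and arbitrary other gates, at any depth. It already applies to 60% accuracy on a balanced task.

Embedding a hard monotone Boolean function directly gives a much weaker statement. The ratio between the two radii is then a constant, and the size bound is inherited from the circuit bound, for instance $2^{d^{1/2-o(1)}}$ in [4]. Our proof does not use any existing circuit lower bound.

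Finally, suppose a network is robust at radius $R$. Gaussian noise with $\sigma=R/\sqrt{2\ln(20d)}$ stays inside the robust box with probability at least $0.9$. Randomized smoothing [5] then certifies an $\ell_\infty$ radius $\sigma/\sqrt d$. This loss of $\sqrt d$ is regarded as a main weakness of smoothing [22]. Theorem 3 shows that, in the worst case, IBP and layerwise $\ell_\infty$-Lipschitz networks of polynomial size lose at least as much, up to logarithms.

### 3.4 Proof of Theorem 3

Write $\omega\sim_i\omega'$ if the two states have the same signs and $\|\theta-\theta'\|_\infty\le i\rho$. We maintain invariant sets $A'\subseteq A$ and $B'\subseteq B$ of *surviving* states.

A *triangle* is a pair of invariant functions $\alpha$ on $A'$ and $\beta$ on $B'$, with values in $[-\infty,\infty]$. It *separates* $(a,b)$ if $\alpha(a)>\beta(b)$. For $i=1,2$, define the invariant functions
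$$
\alpha_i(\omega)=\max\{\alpha(a):a\in A',\ a\sim_i\omega\},\qquad \beta_i(\omega)=\min\{\beta(b):b\in B',\ b\sim_i\omega\},
$$
with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. The *exposed sets* of the triangle are
$$
\mathcal E^A_\eta=\{\omega\in A:\ \alpha_2(\omega)>\beta_1(\omega^v)\text{ for at least $\eta n$ vertices }v\},
$$
$$
\mathcal E^B_\eta=\{\omega\in B:\ \alpha_1(\omega^v)>\beta_2(\omega)\text{ for at least $\eta n$ vertices }v\}.
$$
Here $\omega$ need not be a surviving state. Deleting surviving states can only shrink the exposed sets.

Informally, a state is exposed if the triangle detects a sign change at many different vertices near that state. An input detects a change at only one vertex, whereas a certified output must detect changes almost everywhere. A gate can increase the number of detected vertices by a constant factor. The following key lemma, proved in Appendix A, undoes this increase at an exponentially small cost.

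**Lemma 4.** *Assume $e^{K/10}\ge4000\Lambda$. If a triangle satisfies $\pi(\mathcal E^B_{1/2})\le4\Lambda e^{-K}$, then one can delete from $A'$ an invariant set of mass at most $\Lambda e^{-K/10}$, after which $\pi(\mathcal E^A_{1/8})\le\Lambda e^{-K}$. The same holds with $A$ and $B$ exchanged.*

Its proof rests on the next result, proved in Appendix B. Call two laws on $Z^N$ *$t$-close* if they have a coupling supported on pairs at sup-distance at most $t$. Let $D(\cdot)$ denote relative entropy with respect to the reference measure, which is $\gamma$, $\gamma^{\otimes N}$ or $\pi$ according to the space. Let $R_j$ negate coordinate $j$ of $\theta$.

**Lemma 5.** *If $\mu$ and $\nu$ are $2\rho$-close, there is a law $\kappa$ that is $\rho$-close to both and satisfies*
$$
\sum_{j=1}^N\mathrm{TV}(\kappa,R_j\kappa)^2\le\frac{324}{\rho^2}\Big(D(\mu)+D(\nu)-2D(\kappa)+4N\varepsilon\Big).
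$$

To prove the theorem, take the largest even $n$ with $N+nM^3\le d$. If $n<10$, then $d=O(M^3)$ and the claimed bound is at most $2$ for small $c$, so any well-separated two-point task works. Otherwise we use the hidden parity task. Then $K=\Omega(dr^2/\ln^4(1/r))$, and Proposition 2 gives the first claim.

Suppose that a network of size
$$
S\le \frac{e^{K/20}}{400\Lambda}\tag{5}
$$
has certified accuracy at least $3/5$. As $S\ge1$, the assumption of Lemma 4 holds. Initially, let $A'$ and $B'$ consist of the readable states. Attach two triangles to each node $u$:
$$
(\alpha,\beta)=(L_u\circ x,\ u\circ x)\qquad\text{and}\qquad(\alpha,\beta)=(-U_u\circ x,\ -u\circ x).
$$
One of them separates $(a,b)$ exactly when $u(x(b))\notin I_u(x(a))$. By the definition of a certificate, if this happens at a gate, then it happens at one of its two arguments.

We go through the nodes in order, and arrange that both triangles of each node satisfy
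$$
\pi(\mathcal E^A_{1/8})\le\Lambda e^{-K}\qquad\text{and}\qquad\pi(\mathcal E^B_{1/8})\le\Lambda e^{-K}.\tag{6}
$$

**Inputs.** Consider a pair $(a,b)$ witnessing the inequality for a vertex $v$ in either exposed set. Its $\theta$-parts are within $3\rho\le r$, and its signs differ only at $v$. By Proposition 1, an input can separate this pair only if it depends on $s_v$. At most one vertex qualifies, and $1<n/8$. So the exposed sets are empty.

**Gates.** Let $\omega\in\mathcal E^A_{1/2}$ for a triangle of a gate, and let $a$ attain $\alpha_2(\omega)$. For at least $n/2$ vertices $v$, there is a surviving $b_v\sim_1\omega^v$ such that $(a,b_v)$ is separated. The two arguments of the gate have four triangles in total, so one of these separates $(a,b_v)$ for at least $n/8$ vertices. Thus $\omega$ lies in $\mathcal E^A_{1/8}$ for that triangle.

By (6), we obtain $\pi(\mathcal E^A_{1/2})\le4\Lambda e^{-K}$, and symmetrically $\pi(\mathcal E^B_{1/2})\le4\Lambda e^{-K}$. Four applications of Lemma 4, one for each side of each triangle, establish (6) for the gate.

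**Output.** By (4) and (5), the total deleted mass is at most $4S\Lambda e^{-K/10}\le q/50$. Draw $a$ from $\pi$ conditioned on the readable part of $A$, and draw $v$ uniformly. Then $a^v$ follows $\pi$ conditioned on the readable part of $B$.

The certified accuracies of the two classes sum to at least $6/5$. Hence, with probability at least $1/5-1/50=0.18$, both $a$ and $a^v$ survive and are certified. In that case $L_{\rm out}(x(a))>0>\mathrm{out}(x(a^v))$, so the first triangle of the output separates them.

For fixed $a\notin\mathcal E^A_{1/8}$, this event has probability less than $1/8$. Therefore
$$
\pi(\mathcal E^A_{1/8})\ge(0.18-0.125)\,q>\Lambda e^{-K},
$$
by (4) and (5). This contradicts (6).

So (5) is false. Since $\Lambda=O(d)$ and $S\ge d\ge2$, we get $e^{K/20}\le S^{O(1)}$, which proves the theorem. ∎

## 4 Upper bounds and discussion

Two elementary constructions, based on nearest neighbours and on input quantization, show how close Theorem 3 is to optimal.

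**Proposition 6.** *Suppose a task on $[-1,1]^d$ has a network $f$ of size $S_0$ that is robust at radius $1/10$. Then IBP certifies every example*

1. *at radius $1/20$, for some network of size $2^{O(d)}$;*
2. *at radius $1/(40(2d+1))$, for some network of size $O(dS_0)$.*

*Proof.* (1) The two classes are at distance more than $1/5$. Cut the cube into $50^d$ equal subcubes, and let $C$ be the set of centres of those that meet the positive class. The function $1/10-\min_{p\in C}\|x-p\|_\infty$ is a layerwise 1-Lipschitz network with margin at least $0.08$.

(2) Let $r$ be the stated radius. For $k=0,\dots,2d$, take a continuous nondecreasing staircase $q_k$ with $|q_k(z)-z|\le1/10$. Choose it to be constant between the ramps $i/10+4kr+[0,r]$, $i\in\mathbb Z$. Output the median of the values $f(q_k(x_1),\dots,q_k(x_d))$, computed by a sorting network.

An interval of length $2r$ meets the ramps of at most one staircase. So at least $d+1$ copies of $f$ receive point intervals and return a point of the correct sign. The endpoints of the output interval are the medians of the endpoints, so they have the correct sign too. ∎

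**Corollary 7.** *Fix $0<r\le1/20$. Among tasks having a ReLU network of size $O(d^2)$ that is robust at radius $1/10$, the worst-case size needed for interval certification at radius $r$ is $2^{\Theta(d)}$.*

**Future directions.** For networks of polynomial size, the worst-case loss in radius lies between $\sqrt d$ and $d$, up to logarithms. We have not determined the exponent within this range. Our argument stops at $\sqrt d$ because a shift of length $\rho$ changes the entropy deficit in Lemma 5 by only about $\rho^2$ per coordinate. The theorem also does not cover verifiers that track relations between neurons, such as linear or semidefinite relaxations. Their bound on a gate is not determined by the intervals of its two arguments.

## A Proof of Lemma 4

For random variables, $D(a)$ is the relative entropy of the law of $a$, and $D(a\mid\ell)$ is the average relative entropy of its conditional laws. We use the identity $D(a\mid\ell)=D(a)+H(\ell)-H(\ell\mid a)$, where $H$ is Shannon entropy.

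It suffices to prove the first statement. The second follows by exchanging the labels and replacing $(\alpha,\beta)$ with $(-\beta,-\alpha)$. Only comparisons matter, so we replace the values of $\alpha$ and $\beta$ by their joint ranks in $\{1,\dots,|\Omega|\}$, keeping ties. Throughout, $\alpha_i$ and $\beta_i$ refer to the surviving sets at the start of the lemma.

For $\omega\in A$, let $t(\omega)$ be the $\lceil n/8\rceil$-th smallest of the values $\beta_1(\omega^v)$. The function $t$ is invariant and does not depend on $A'$. A state $\omega$ belongs to $\mathcal E^A_{1/8}$ exactly when some surviving $a\sim_2\omega$ has $\alpha(a)>t(\omega)$.

### A.1 A small cover or a spread matching

Start with $X=A'$ and $W=A$. For $i=\Lambda-1,\dots,0$, consider the bipartite graph
$$
G_i=\{(a,\omega)\in X\times W:\ a\sim_2\omega,\ \ \alpha(a)-t(\omega)\ge2^i\}.
$$
Take a fractional matching of maximum total weight, with vertex capacities $e^{K/10}\pi(a)$ on $X$ and $e^K\pi(\omega)$ on $W$. Averaging it over the group generated by the switches makes it invariant.

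Suppose its weight is less than $1$. By maximality, every edge has a saturated endpoint. The saturated vertices form invariant sets, of mass at most $e^{-K/10}$ in $X$ and at most $e^{-K}$ in $W$. Delete them and pass to the next $i$.

If this happens at every stage, replace $A'$ by the final $X$. Then $\mathcal E^A_{1/8}\subseteq A\setminus W$, and both bounds in the lemma follow.

It remains to rule out a matching of weight at least $1$ at some stage $i$. Normalizing such a matching gives a random edge $(a,\omega)$ of $G_i$ with
$$
D(a)\le K/10,\qquad D(\omega)\le K.\tag{7}
$$
The preceding stage, or the range of the ranks if $i=\Lambda-1$, guarantees that
$$
\alpha(a')-t(\omega')<2^{i+1}\qquad\text{for all }a'\in X,\ \omega'\in W\text{ with }a'\sim_2\omega'.\tag{8}
$$

### A.2 A nearly symmetric midpoint

Define the level $\ell=2^i\lfloor\alpha(a)/2^i\rfloor$. Then
$$
\alpha(a)\ge\ell>t(\omega).\tag{9}
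$$
Condition on $\ell$ and on the common signs of $a$ and $\omega$. Apply Lemma 5 to the conditional laws of their $\theta$-parts, and glue the two resulting couplings along the midpoint. This gives a new random tuple $(a,m,\omega,\ell)$ with $a\sim_1m\sim_1\omega$. The laws of $(a,\ell)$ and $(\omega,\ell)$ are unchanged, so (7) and (9) still hold.

A given value of $m$ is compatible with at most two levels. Indeed, suppose $\ell>\ell'$ are both possible. Then some $a'\in X$ and $\omega'\in W$ satisfy $a'\sim_1m\sim_1\omega'$, $\alpha(a')\ge\ell$ and $t(\omega')<\ell'$. By (8), $\ell-\ell'<2^{i+1}$, and levels are multiples of $2^i$.

Hence $H(\ell\mid m)\le\ln2$. Using (3) and (7), and noting that the terms $H(\ell)$ cancel, we get
$$
\Delta:=D(a\mid\ell)+D(\omega\mid\ell)-2D(m\mid\ell)+4N\varepsilon\ \le\ 1.2K+2\ln2-2D(m).
$$

Let $\tau_j$ be the total variation distance between the laws of $(m,\ell)$ and $(R_jm,\ell)$. The common signs contribute equally to the three conditional relative entropies in $\Delta$, so their contributions cancel. Averaging Lemma 5 and applying Jensen's inequality gives $\sum_j\tau_j^2\le324\Delta/\rho^2$. In particular $\Delta\ge0$. Since $D(m)\ge0$ and $K\ge5$, we conclude that
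$$
D(m)\le0.6K+\ln2,\qquad \frac1N\sum_j\tau_j\le\sqrt{\frac{324\cdot1.5K}{\rho^2N}}=\frac{18\sqrt{c_0}}{M}.\tag{10}
$$

Write $[m]$ for the orbit of $m$ under switches, and let $P_v$ be the law of $([m^v],\ell)$. Write $m^{vw}=(m^v)^w$. Then $\mathrm{TV}(P_v,P_w)$ equals the distance between the laws of $([m],\ell)$ and $([m^{vw}],\ell)$.

If $e=\{v,w\}$ is an edge, then $m^{vw}$ lies in the same orbit as $m$ with $\theta_e$ negated. Thus $\mathrm{TV}(P_v,P_w)$ is at most the sum of the $M$ numbers $\tau_j$ belonging to $e$. By (1) and (10),
$$
\frac1{n^2}\sum_{v,w}\mathrm{TV}(P_v,P_w)\le\frac{54\sqrt{c_0}}h=\frac1{96}.
$$
The function $\alpha_1$ is invariant, and $\alpha_1(m)\ge\ell$ always holds. So, for independent uniform vertices $v$ and $w$,
$$
\Pr\big[\alpha_1(m^{vw})<\ell\big]\le1/96.\tag{11}
$$

### A.3 The opposite exposed set is large

Let $\varrho$ be the density of the law of $m$ with respect to $\pi$. Draw $v$ uniformly, independently of $(a,m,\omega,\ell)$, and consider three events.

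1. *$\varrho(m)\le e^{0.9K+3}$.* We have $\mathbb E(\ln\varrho(m))_+\le D(m)+1\le0.6K+2$. By Markov's inequality, this event has probability at least $1/3$.
2. *$\beta_1(\omega^v)\le t(\omega)$.* By the definition of $t$, this has probability at least $1/8$ conditionally on $(a,m,\omega,\ell)$.
3. *$\alpha_1(m^{vw})\ge\ell$ for at least half of the vertices $w$.* By (11), this fails with probability at most $1/48$.

All three hold with probability at least $\frac1{24}-\frac1{48}=\frac1{48}$. Since $m^v\sim_1\omega^v$, the second event gives $\beta_2(m^v)\le\beta_1(\omega^v)<\ell$. Together with the third, this shows that $m^v\in\mathcal E^B_{1/2}$.

The map $m\mapsto m^v$ preserves $\pi$. The density bound in the first event therefore yields
$$
\pi(\mathcal E^B_{1/2})\ge\tfrac1{48}e^{-0.9K-3}>4\Lambda e^{-K},
$$
because $e^{K/10}\ge4000\Lambda>192e^3\Lambda$. This contradicts the hypothesis of the lemma. ∎

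## B Proof of Lemma 5

We treat a single coordinate first, and then show that entropy differences can be split among the coordinates.

### B.1 One coordinate

The following proof starts from McCann's displacement midpoint [13]. It then spends the remaining freedom of movement in a direction given by Stein's equation [19].

**Lemma 8.** *Let $\mu,\nu$ be $2\rho$-close laws on $Z$, and let $\kappa$ minimize $D$ among the laws that are $\rho$-close to both. Put $\Gamma=D(\mu)+D(\nu)-2D(\kappa)+4\varepsilon$. Then $\mathrm{TV}(\kappa,\gamma)^2\le81\Gamma/\rho^2$.*

*Proof.* Spread the mass of $\mu$ and of $\nu$ uniformly over each cell, and let $f,g:(0,1)\to[-1,1]$ be the resulting quantile functions. They are strictly increasing and piecewise linear, with finitely many jumps. The spread laws are still $2\rho$-close, so $|f-g|\le2\rho$.

Let $U$ be uniform on $(0,1)$. For an increasing, piecewise $C^1$ function $\phi:(0,1)\to[-1,1]$ with $\phi'>0$, define
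$$
F(\phi)=\mathrm{KL}\big(\text{law of }\phi(U)\,\big\|\,\tilde\gamma\big)=\int_0^1(\phi^2-\ln\phi')+\text{const}.
$$
Let $\bar\phi$ be the law of the centre of the cell containing $\phi(U)$. Data processing gives $D(\bar\phi)\le F(\phi)$. The log-density of $\tilde\gamma$ varies by at most $2\varepsilon$ on a cell, so $F(f)\le D(\mu)+2\varepsilon$ and $F(g)\le D(\nu)+2\varepsilon$.

Call $\phi$ *admissible* if $|\phi-f|\le\rho$ and $|\phi-g|\le\rho$. Since $\rho$ is a multiple of $\varepsilon$, the law $\bar\phi$ is then $\rho$-close to both $\mu$ and $\nu$. Hence $D(\kappa)\le D(\bar\phi)\le F(\phi)$.

*The displacement midpoint.* Put $m=(f+g)/2$, $\delta=(g-f)/2$ and $p=|\delta'|/m'<1$. The function $m$ is admissible, and
$$
\Gamma\ \ge\ F(f)+F(g)-2D(\kappa)\ =\ \int\big(2\delta^2-\ln(1-p^2)\big)+2\big(F(m)-D(\kappa)\big).
$$
Both terms on the right are nonnegative. Therefore $\Gamma\ge0$, and
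$$
\int\delta^2\le\Gamma,\qquad\int p^2\le\Gamma,\qquad F(m)-D(\kappa)\le\Gamma/2.\tag{12}
$$
The law $\kappa$ minimizes $D$ on a convex set containing $\bar m$. The Pythagorean inequality [6] gives $\mathrm{KL}(\bar m\|\kappa)\le D(\bar m)-D(\kappa)\le\Gamma/2$. By Pinsker's inequality, $\mathrm{TV}(\bar m,\kappa)\le\sqrt\Gamma/2$. It now suffices to show that $\tau:=\mathrm{TV}(\bar m,\gamma)$ is at most $8\sqrt\Gamma/\rho$. We may assume $\tau>0$.

*A perturbation.* Choose a union of cells $C$ with $\Pr[m(U)\in C]-\tilde\gamma(C)=\tau$, and set
$$
\psi(z)=e^{z^2}\int_{-1}^z\big(\mathbf 1_C(w)-\tilde\gamma(C)\big)e^{-w^2}\,dw .
$$
Then $\psi'(z)-2z\psi(z)=\mathbf 1_C(z)-\tilde\gamma(C)$. The integral over $[-1,1]$ vanishes, so integrating from the nearer endpoint gives $|\psi(z)|\le1-|z|$. It follows that $|\psi'|\le3$. Define
$$
\lambda=\tau/40,\qquad \xi=\lambda(\rho-|\delta|),\qquad \phi=m+\xi\,\psi(m).
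$$
We have $|\phi|\le1$ and $|\phi-m|\le\rho-|\delta|$. Since $f$ and $g$ are increasing, each increment of $\delta$ is at most the corresponding increment of $m$ in absolute value. Each increment of $\xi\psi(m)$ is therefore at most $\lambda(1+3\rho)\le1/2$ times that of $m$, including across jumps. So $\phi$ is increasing and admissible.

Write $\phi'=m'(1+\zeta)$, where $\zeta=\xi\psi'(m)+(\xi'/m')\psi(m)$. Then $|\xi'|/m'\le\lambda p$ and $|\zeta|\le\lambda(3\rho+p)\le1/2$. Using $-\ln(1+\zeta)\le-\zeta+\zeta^2$, followed by (12) and Cauchy–Schwarz,
$$
\begin{aligned}
F(\phi)-F(m)&\le\int\Big(-\xi\big(\mathbf 1_C(m)-\tilde\gamma(C)\big)+\lambda p+\zeta^2+\xi^2\Big)\\
&\le-\lambda\rho\tau+2\lambda\sqrt\Gamma+\lambda^2(19\rho^2+2\Gamma).
\end{aligned}
$$
The left side is at least $D(\kappa)-F(m)\ge-\Gamma/2$. Dividing by $\lambda$ gives
$$
\rho\tau\le\frac{20\Gamma}{\tau}+2\sqrt\Gamma+\frac{19}{40}\rho^2\tau+\frac{\Gamma\tau}{20}.
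$$
If $\sqrt\Gamma\le\rho\tau/8$, the right side is at most $(\frac14+\rho)\rho\tau<\rho\tau$, a contradiction. ∎

### B.2 Splitting entropy among coordinates

We use the coupling of maximum entropy, as in the Schrödinger problem [12].

**Lemma 9.** *Any $\rho$-close laws $\mu,\kappa$ on $Z^N$ have a coupling $(a,m)$ with $\|a-m\|_\infty\le\rho$ and*
$$
\sum_{j=1}^N\big(D(a_j\mid m_{-j})-D(m_j\mid m_{-j})\big)\le D(\mu)-D(\kappa),
$$
*where $m_{-j}$ denotes $m$ without its $j$-th coordinate.*

*Proof.* Among the couplings with $\|a-m\|_\infty\le\rho$, choose one of maximum entropy.

Fix $j$. Keep the laws of $(a,m_{-j})$ and of $(a_j,m)$, and make $m_j$ and $a_{-j}$ conditionally independent given $(a_j,m_{-j})$. This preserves both marginals. It also preserves the law of every pair $(a_i,m_i)$, and hence the constraint. It strictly increases the entropy unless the conditional independence already holds. So that independence holds for every $j$, and
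$$
H(m\mid a)\ge\sum_jH(m_j\mid a,m_{-j})=\sum_jH(m_j\mid a_j,m_{-j}).
$$
Subadditivity gives $H(a\mid m)\le\sum_jH(a_j\mid m_j,m_{-j})$. Subtracting,
$$
H(m)-H(a)=H(m\mid a)-H(a\mid m)\ge\sum_j\big(H(m_j\mid m_{-j})-H(a_j\mid m_{-j})\big).
$$
Adding $\sum_j\mathbb E[\ln\gamma(m_j)-\ln\gamma(a_j)]$ to both sides proves the claim. ∎

### B.3 Conclusion

The set of laws that are $\rho$-close to both $\mu$ and $\nu$ is compact. It is nonempty, because one can round the midpoint of a $2\rho$-coupling to $Z^N$. Let $\kappa$ minimize $D$ on this set. Take the couplings $(a,m)$ and $(b,m)$ that Lemma 9 provides for $(\mu,\kappa)$ and $(\nu,\kappa)$.

Fix $j$ and a value $z$ of $m_{-j}$ that has positive probability. Let $\mu_z,\nu_z,\kappa_z$ be the conditional laws of $a_j,b_j,m_j$ given $m_{-j}=z$. Then $\kappa_z$ is $\rho$-close to $\mu_z$ and to $\nu_z$.

We claim that $\kappa_z$ minimizes $D$ among such laws. Suppose that $\kappa_z'$ is a better one, and let $\kappa'$ be $\kappa$ with this one conditional law replaced. On the event $m_{-j}=z$, redraw $m_j$ given $a_j$, using a $\rho$-coupling of $\mu_z$ and $\kappa_z'$. This shows that $\kappa'$ is $\rho$-close to $\mu$. The same argument with $b_j$ shows that it is $\rho$-close to $\nu$. The chain rule gives $D(\kappa')<D(\kappa)$, a contradiction.

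Lemma 8 therefore applies for every $z$. Since $\gamma$ is symmetric, $\mathrm{TV}(\kappa,R_j\kappa)\le2\,\mathbb E_z\mathrm{TV}(\kappa_z,\gamma)$. By Jensen's inequality,
$$
\mathrm{TV}(\kappa,R_j\kappa)^2\le\frac{324}{\rho^2}\Big(D(a_j\mid m_{-j})+D(b_j\mid m_{-j})-2D(m_j\mid m_{-j})+4\varepsilon\Big).
$$
Summing over $j$ and applying Lemma 9 to both couplings proves Lemma 5. ∎
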